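# A Direct Proof of the Approximation Guarantee for the Maximum Multi-Commodity Service DAG Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—The maximum multi-commodity service DAG flow (MMCF-DAG) problem asks how much traffic a network can route and process when services are directed acyclic graphs (DAGs). Li and Zhang showed that their algorithm UVMP-MWU, given an exact minimum-cost mapping subroutine, achieves a $(1-\epsilon)$-approximation, and that it runs in polynomial time for bounded treewidth. We prove this result for the same algorithm, the same initial weight, and every $0<\epsilon<1$. One invariant replaces the regret analysis, and a short variable elimination replaces the imported mapping algorithm and lowers the exponent in the runtime bound. We also prove the two companion theorems, on column generation and NP-completeness. The techniques are classical: the gain is a short, self-contained proof of the whole result, and not a new analysis of general packing programs.**

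## I. Introduction

Many network services split their input among several functions and later merge the results. Running such a service requires a node for each function and a path for each dependency, and concurrent services compete for the same nodes and links. Li and Zhang [1] formalized the resulting throughput question as the MMCF-DAG problem.

Their main result [1, Theorem 2] is the $(1-\epsilon)$ guarantee of the multiplicative weight algorithm UVMP-MWU, accompanied by a slice-wise polynomial (XP) runtime bound. The guarantee is proved in a sketch that invokes a general bound for multiplicative weights, and the runtime bound invokes an algorithm for virtual network embedding. This paper proves both from the definitions.

### A. Related Work

*1) Fractional packing:* The sketch in [1] follows Charikar *et al.* [2]. It normalizes the weights to a distribution over experts, bounds the expected gains, and applies the regret bound of [3]. The algorithm itself is a variant of the scheme of Garg and Könemann [4], which Shah *et al.* [5] applied to tree-structured computations. Tracking the total weight directly, as we do, is the method of [4] and of Young [6], [7]. These are the closest predecessors of our proof.

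*2) Minimum-cost mappings:* The subroutine used in [1] is DynVMP [8], which also handles placement restrictions. Without such restrictions, the task is a module allocation problem. Fernández-Baca [9] solved it for bounded treewidth by nonserial dynamic programming [10], and we use the same idea. Vyavahare *et al.* [11] also treated computation DAGs of bounded treewidth.

*3) Hardness:* The reduction in [1] relies on the hardness of Multiway Cut, due to Dahlhaus *et al.* [12]. We start from Max Cut and use essentially the gadget of [12]. A reduction from Max Cut for a related cost model appears in [13].

### B. Contribution

Theorems are numbered as in [1].

- We prove the main guarantee (Theorem 2) from one averaging inequality and one invariant. The complicated initial weight of [1] is exactly the value for which the invariant starts as an equality and ends as the desired bound. No expert distribution, regret theorem, duality theorem, or closing estimate of the ratio is needed.
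- We prove the runtime bound without DynVMP. For $k$ functions and a given tree decomposition of width $\tau$, one mapping takes $O(|V|^3+k^3|V|^{\tau+1})$ operations, compared with the bound $O(k^3|V|^{2\tau+3})$ used in [1].
- We derive the column generation guarantee (Theorem 3) from the same averaging inequality, and prove NP-completeness (Theorem 1) without assuming the hardness of Multiway Cut.

The simplification is relative to the route through [1]–[3] and [8], the only proof of this particular result that we know. The inductive step of our invariant is the classical one from [4], [6], [7], and we have not found a way to shorten that step further.

Section II fixes the model, and Section III treats mappings and the linear program (LP). Section IV proves the guarantees, and Section V concludes.

## II. System Model

### A. Service DAG Model

A service $\phi$ is a DAG $(V^\phi,E^\phi)$ of functions. Each function that reads external input has one auxiliary source, and each function that delivers output has one auxiliary sink. Adding the corresponding edges to $E^\phi$ gives $\bar E^\phi$. One unit of service flow needs $r^i\ge0$ units of computation for function $i$ and sends $\xi^{ij}\ge0$ units of data along $(i,j)\in\bar E^\phi$.

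### B. Computing Network Model

The network is a directed graph $G=(V,E)$. A *resource* $\rho$ is a node or a link, and $\mu_\rho>0$ is its capacity. There are $n=|V|+|E|$ resources.

### C. Traffic Model

A *commodity* is a service whose auxiliary sources and sinks are anchored at specified nodes of $G$. Finitely many commodities are given, and their flows may be split arbitrarily.

## III. Mappings and the LP for MMCF-DAG

### A. Unconstrained Valid Mapping Problem (UVMP)

**Definition 1** (Mapping). *A mapping $m$ of a commodity places every function $i$ at a node $m(i)$, keeps the sources and sinks at their anchors, and assigns to every $(i,j)\in\bar E^\phi$ a simple, possibly empty, path $m(i,j)$ from $m(i)$ to $m(j)$. Its loads are*

$$\ell_u(m)=\sum_{i\in V^\phi:\,m(i)=u}r^i,\qquad \ell_{uv}(m)=\sum_{(i,j):\,(u,v)\in m(i,j)}\xi^{ij}.$$

**Definition 2** (UVMP). *Given a commodity and prices $c_\rho\ge0$, find a mapping that minimizes $\mathrm{cost}(m)=\sum_\rho c_\rho\ell_\rho(m)$. The decision version, UVMP-Dec, has rational data and asks for a mapping of cost at most $W$.*

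**Theorem 1.** *UVMP-Dec is NP-complete for every fixed $|V|\ge3$.*

The proof is in Appendix A and is not used elsewhere. Bounded treewidth makes the problem tractable. Recall that a *tree decomposition* of $(V^\phi,E^\phi)$ is a tree of subsets of $V^\phi$, called bags. Each edge lies within some bag, and the bags containing any one function form a nonempty subtree. The width is the largest bag size minus one. Redundant bags can be removed in advance, so we assume at most $|V^\phi|$ bags. Runtimes count real arithmetic operations, including exponentials and logarithms, at unit cost.

**Lemma 1.** *For a service with $k$ functions and a given tree decomposition of width $\tau$, UVMP can be solved in $O(|V|^3+k^3|V|^{\tau+1})$ operations.*

*Proof:* Compute all shortest paths and distances $d(u,v)$ under the link prices, in $O(|V|^3)$ operations. Once each $i$ is placed at a node $x_i$, shortest paths are an optimal routing. It therefore suffices to minimize

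$$\sum_{i\in V^\phi}r^ic_{x_i}+\sum_{(i,j)\in\bar E^\phi}\xi^{ij}d(x_i,x_j),$$

where an edge term is $+\infty$ if no path exists. Anchors are constants, so the variables of each term lie in a single bag.

Take a leaf bag. If it is contained in its neighbor, delete it. Otherwise, or if it is the only bag, it contains a function $i$ that occurs in no other bag. All terms involving $x_i$ then have their variables in this bag. Replace them by one term, the minimum of their sum over $x_i$. Tabulate this term together with a minimizer, and remove $i$ from the bag. These steps preserve both the optimum and the single-bag property. When no variable remains, read off the minimizers in reverse order. An infinite optimum means that the commodity has no mapping.

There are $O(k^2)$ original or created terms. Each is absorbed at most once, which takes at most $|V|^{\tau+1}$ lookups of $O(k)$ operations each. ∎

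### B. Formulation of MMCF-DAG

Let $\mathcal M$ be the finite set of mappings of all commodities. A flow is a vector $\boldsymbol\theta\ge0$ indexed by $\mathcal M$. Its value and its utilization of resource $\rho$ are

$$f(\boldsymbol\theta)=\sum_m\theta_m,\qquad H_\rho(\boldsymbol\theta)=\frac1{\mu_\rho}\sum_m\theta_m\ell_\rho(m).$$

MMCF-DAG maximizes $f(\boldsymbol\theta)$ subject to $H_\rho(\boldsymbol\theta)\le1$ for all $\rho$. As is implicit in [1], we assume that some mapping exists and that every mapping loads some resource, since the optimum is otherwise zero or infinite. An optimal flow $\boldsymbol\theta^*$ then exists, and its value $f^*$ is positive.

**Lemma 2.** *For any prices $c_\rho\ge0$, the minimum cost $\gamma$ of a mapping in $\mathcal M$ satisfies $\gamma f^*\le\sum_\rho c_\rho\mu_\rho$.*

*Proof:* We have $\gamma f^*\le\sum_m\theta^*_m\,\mathrm{cost}(m)=\sum_\rho c_\rho\mu_\rho H_\rho(\boldsymbol\theta^*)\le\sum_\rho c_\rho\mu_\rho$. ∎

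## IV. Approximation Guarantees for MMCF-DAG

### A. The UVMP-MWU Algorithm

Fix $0<\epsilon<1$, put $a=\ln(1+\epsilon)$, and define

$$L=\frac{\ln n+a}{a-\epsilon(1-\epsilon)},\qquad \delta=(1+\epsilon)^{1-L}.$$

Thus $\ln\delta=\frac{a\ln n+a^2}{\epsilon-\epsilon^2-a}+a$ and $L=\log_{1+\epsilon}((1+\epsilon)/\delta)$, so these are precisely the initial weight and the final divisor of [1]. The denominator of $L$ is less than $a$, and it is at least $\epsilon^2/2$ because $a\ge\epsilon-\epsilon^2/2$. Hence $1<L\le2\epsilon^{-2}\ln(2n)$. Clearing that denominator gives

$$n\delta=e^{\ln n+a-aL}=e^{-\epsilon(1-\epsilon)L}.\tag{1}$$

**Algorithm 1** UVMP-MWU [1]

1. Start with $\boldsymbol\theta=\mathbf 0$ and $w_\rho=\delta$ for all $\rho$.
2. While all weights are below 1:
   - Choose $m\in\mathcal M$ of minimum cost $\gamma$ under the prices $c_\rho=w_\rho/\mu_\rho$.
   - Choose $\alpha>0$ so that the numbers $h_\rho=\alpha\ell_\rho(m)/\mu_\rho$ have maximum 1.
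   - Add $\alpha$ to $\theta_m$, and multiply each $w_\rho$ by $(1+\epsilon)^{h_\rho}$.
3. Return $\boldsymbol\theta/L$.

**Theorem 2.** *For every $0<\epsilon<1$ and any exact UVMP subroutine, UVMP-MWU stops after fewer than $nL$ iterations and returns a feasible flow of value at least $(1-\epsilon)f^*$.*

*Proof:* An iteration adds $h_\rho\in[0,1]$ to $H_\rho(\boldsymbol\theta)$, so $w_\rho=(1+\epsilon)^{H_\rho(\boldsymbol\theta)+1-L}$ throughout. An iteration therefore begins only when all utilizations are below $L-1$, and it leaves them below $L$. This makes $\boldsymbol\theta/L$ feasible. Since each iteration raises the sum of the $n$ utilizations by at least 1, there are fewer than $nL$ iterations.

We claim that the total weight $\Psi=\sum_\rho w_\rho$ always satisfies

$$\Psi\le\exp\left(\epsilon\left(\frac{f(\boldsymbol\theta)}{f^*}-(1-\epsilon)L\right)\right).\tag{2}$$

Initially, (2) is the equality (1). In an iteration, Lemma 2 gives $\sum_\rho w_\rho h_\rho=\alpha\gamma\le\alpha\Psi/f^*$. By convexity, $(1+\epsilon)^h\le1+\epsilon h$ on $[0,1]$, so the new total weight is at most

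$$\sum_\rho w_\rho(1+\epsilon h_\rho)\le\Psi\left(1+\frac{\epsilon\alpha}{f^*}\right)\le\Psi e^{\epsilon\alpha/f^*}.$$

The right side of (2) grows by exactly the factor $e^{\epsilon\alpha/f^*}$, which proves the claim.

At termination $\Psi\ge1$, so the exponent in (2) is nonnegative. That is, $f(\boldsymbol\theta/L)\ge(1-\epsilon)f^*$. ∎

**Complexity analysis.** Each iteration applies Lemma 1 once per commodity, and this dominates the remaining work. Suppose that commodity $q$ has $k_q$ functions and a given tree decomposition of width $\tau_q$. The total number of operations is then

$$O\left(\frac{n\ln(2n)}{\epsilon^2}\sum_q\left(|V|^3+k_q^3|V|^{\tau_q+1}\right)\right).$$

This implies the XP bound of [1], in which the summand is $k_q^3|V|^{2\tau_q+3}$.

### B. The UVMP-CG Algorithm

The column generation algorithm of [1] keeps a set $\mathcal M'\subseteq\mathcal M$, initially empty. Each round solves the LP restricted to $\mathcal M'$ by the simplex method with an anti-cycling rule. This yields a feasible flow of value $z$ and optimal dual prices $c_\rho\ge0$. By LP duality, $\sum_\rho c_\rho\mu_\rho=z$ and every mapping in $\mathcal M'$ costs at least 1.

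The algorithm then finds a mapping of minimum cost $\gamma$ in $\mathcal M$. It returns the current flow if $\gamma\ge1-\epsilon$, and otherwise adds the mapping to $\mathcal M'$.

**Theorem 3.** *For every $0<\epsilon<1$ and any exact UVMP subroutine, UVMP-CG terminates with a feasible flow of value at least $(1-\epsilon)f^*$.*

*Proof:* An added mapping costs less than 1, so it is new. Hence at most $|\mathcal M|$ additions occur. At termination, Lemma 2 gives $z\ge\gamma f^*\ge(1-\epsilon)f^*$. ∎

## V. Conclusion

Both approximation guarantees for MMCF-DAG rest on the fact that a cheapest mapping costs no more than the average mapping of an optimal flow. For UVMP-CG, this fact is applied once. For UVMP-MWU, it is applied in every iteration and keeps the total weight below 1 until the target flow is reached. Variable elimination then gives the XP runtime.

## Appendix A: Proof of Theorem 1

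*Proof:* A mapping has polynomial size and its cost is easy to evaluate, so UVMP-Dec is in NP. We reduce from Max Cut, which is NP-complete [14]: given a simple graph $(U,F)$ and an integer $0\le K\le|F|$, decide whether some bipartition of $U$ cuts at least $K$ edges. Put

$$N=|U|+4|F|,\qquad M=4|F|+1,\qquad W=NM+4|F|-K.$$

The network is the complete directed graph on $V\supseteq\{0,1,2\}$, with all link prices equal to 1. Nodes $0,1,2$ have price 0, and any other node has price $W+1$. Every function has $r^i=1$, and the service is built as follows.

- For $j=0,1,2$, a *pin* function $t_j$ has a source and a sink anchored at node $j$, each attached with $\xi=W+1$.
- Each $u\in U$ is a function of type 0. For each $uv\in F$, four new functions complete a hexagon $u,p,q,v,p',q'$ of types $0,1,2,0,1,2$. Its six edges have $\xi=1$.
- Each of the $N$ typed functions, say of type $j$, is joined to the two pins other than $t_j$, with $\xi=M$.

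List the functions in the order $t_0$, type 2, $t_1$, types 0 and 1, $t_2$, and orient every edge forward to obtain a DAG. Call an edge *local* if its ends share a node. Under optimal routing, a local edge costs nothing and any other edge costs its $\xi$.

Call a placement *proper* if each $t_j$ is at node $j$ and each function of type $j$ is in $\{0,1,2\}\setminus\{j\}$. Improper placements cost more than $W$. Indeed, moving a pin or using a node outside $\{0,1,2\}$ costs at least $W+1$. In the remaining case, every typed function pays at least $M$ for its pin edges and a misplaced one pays $2M$, for a total of at least $(N+1)M>W$.

A proper placement costs $NM$ plus the number of nonlocal hexagon edges. Three consecutive functions of a hexagon have all three types, so they cannot share a node. Hence no two consecutive edges are local. A hexagon therefore costs at least 3, with equality only if local and nonlocal edges alternate. In that case, one of $u,v$ shares a node with a function of type 1 and is at node 2. The other shares a node with a function of type 2 and is at node 1. Consequently, a hexagon costs at least 4 when $u$ and $v$ share a node.

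These bounds are attained for all four positions of $(u,v)$, since the placements

$$(2,2,1,1,0,0),\quad(1,0,0,2,2,1),\quad(1,0,0,1,0,0),\quad(2,0,0,2,0,0)$$

of $(u,p,q,v,p',q')$ cost $3,3,4,4$. Different hexagons share only functions in $U$. Thus a bipartition $U\to\{1,2\}$ that cuts $s$ edges has a cheapest proper extension of cost $NM+4|F|-s$. This is at most $W$ exactly when $s\ge K$. ∎
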